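# How Much Can Rewards Add to Pretraining?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining leaves a model with partial knowledge of many skills, and a verifier scores answers that combine several of them. We determine the best score that reward training can reach from this starting point. The setting has $D$ independent skills with values in a fixed finite set, an arbitrary source observation of each skill, and an arbitrary verifier on random tuples of $H=D^{o(1)}$ skills. For each $Q$ we define a partition of the skill values, the *reward closure*, by repeatedly separating values that rewards can distinguish at cost $Q$. No statistical-query or noisy-gradient learner with budget $Q^{1-\varepsilon}$ beats the Bayes predictor that is told the closure class of every skill. A learner with $DQ^{1+\varepsilon}$ verifier calls matches this predictor. For finite-state computation, the closure is read from the spectra of finitely many matrices, and the optimal score is a staircase in $(\log Q)/H$. For state tracking over a primitive permutation group there is a single step. The necessary and sufficient budget is $\Delta^{-1\pm o(1)}$, where $\Delta$ is the base model's pass@1 advantage over chance. In other tasks pass@$k$ does not predict the cost: two base models with identical answer distributions can require polynomial and superpolynomial budgets.

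## 1 Introduction

Reinforcement learning from verifiable rewards often improves a language model mainly on problems that the base model could already solve occasionally (Yue et al., 2025). Is this a limit of current algorithms, or of what pretraining has supplied? Yang and Li (2026) ask what earlier prediction stages make learnable from rewards. They answer for two constructed families, in which source data teach the whole mechanism and rewards then select a task rule. The general question concerns a source that teaches only part of the mechanism. Given such a source, a task and a reward budget, what is the best attainable score?

We answer this question for tasks that combine randomly chosen skills. A world assigns an unknown value to each of $D$ skills, such as the state transformation denoted by an operation name. The source stage gives some evidence about each value. A prompt names $H$ skills, and the verifier's reply depends on their values. Neither the form of the evidence nor the rule used by the verifier is restricted.

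**One closure describes every task.** Two skill values can be separated cheaply if exchanging them changes the predicted reward, possibly after a few other skills in the prompt are fixed. Separating them improves the predictions, which may make further pairs cheap. Repeating this step gives the reward closure. We prove that it determines the optimal score at each budget, with matching lower and upper bounds (Theorem 4.1). The lower bound is independent of the architecture, the optimizer and the exploration policy.

**An exact base-model barrier.** Suppose the skills are permutations and only the final state is checked. A random guess is then correct with constant probability, and $O(D)$ rewards contain enough information to solve the task. Nevertheless, the budget needed by the learners we study is the inverse of the base model's advantage over chance, with exponent exactly one (Theorem 5.2). For random shuffles, one sampled policy-gradient step attains this exponent (Theorem 5.3).

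**Rewards can lower their own cost.** In general, what rewards teach first can combine with source information that was previously useless. The cost of the next stage can then fall exponentially. For finite-state tasks we compute every such threshold (Theorem 5.1).

**Contributions.**

- A characterization of the optimal score for every source law, verifier and budget in the skill model (Section 4).
- Exact exponents for finite-state computation, including a tight computational base-model barrier and an explicit exchange rate between source data and rewards (Section 5).

Section 2 compares these results with earlier work, and Section 6 states their limits. All proofs are in the appendix.

## 2 Related Work

Earlier work bears on two questions: what a base model must provide for reward learning, and which compositions statistical algorithms can learn.

### 2.1 Base models and reward learning

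**Coverage.** Foster, Mhammedi and Rohatgi (2025) show that base-model coverage governs the computation needed for exploration with linear softmax policies. Mousavi-Hosseini and Erdogdu (2026) prove minimax reward-query bounds, and a base-model barrier, when the verifier checks an entire response. These obstructions come from the difficulty of finding a good response. Our barrier persists when rewarded responses are common, and even when the correct final answer is revealed.

**Compositional tasks.** Barzilai, Wolf and Basri (2026) show that a task-advantage ratio fixes the direction of a REINFORCE-type update, and that a uniform advantage suffices for convergence. Their ratio is the closest precursor of our signal with one fixed skill. Huang et al. (2026) analyze a horizon barrier in transformer training dynamics. Both papers study particular algorithms, whereas we optimize over a class of learners. Rajaraman et al. (2026) show that coverage on short blocks suffices when the learner can submit its own shorter instances. Our prompts are drawn by the environment. Random tuples of skills were used as a model of language by Arora and Goyal (2023).

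### 2.2 Statistical queries and composition

**Structural characterizations.** The statistical-query model is due to Kearns (1998), and Feldman (2017) characterizes it by an abstract dimension. Feldman, Perkins and Vempala (2018) determine the statistical complexity of Boolean planted constraint satisfaction of fixed arity from the lowest degree that carries signal. The leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023) and Joshi, Misiakiewicz and Srebro (2024) describes the staged discovery of a fixed junta's coordinates. The closure builds on both ideas. It adds source information, chosen responses and growing arity. Signals can then be exponentially small, so their size matters as well as their degree. For automata without source data, Giapitzakis et al. (2025) prove statistical-query hardness, and Cheng (2026) learns random automata in polynomial time.

**Techniques.** Our lower bound uses the Hoeffding (1948) decomposition and chi-square contraction in the style of Acharya, Canonne and Tyagi (2020). Our learner guesses a small set of values, following Arora, Karger and Karpinski (1999), and uses a one-bit reduction of Pensia, Jog and Loh (2024).

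## 3 Framework and Preliminaries

**Skills and source observations.** Fix a set $\mathcal O$ of $M\ge2$ values and a prior $\mu$ with full support on it. A *world* is $\theta\in\mathcal O^D$. The source stage supplies an observation $Z_e$ of each skill $e\in[D]$. The pairs $(\theta_e,Z_e)$ are iid, with $\theta_e\sim\mu$ and $Z_e$ in a countable set. The *source law*, which is the law of $Z_e$ given $\theta_e$, is arbitrary and may depend on $D$.

The learner receives all the $Z_e$, so our lower bounds apply to any model trained on them. The *base model* is the Bayes predictor given these observations.

**Prompts and feedback.** A prompt is $x=(w,e_1,\dots,e_H)$. The skills form a uniformly random tuple of distinct indices, and $w$ is an independent, countably valued public context. The learner gives a response $y$ from a finite set. The verifier returns $r$ from a finite set, with law
$$R(r\mid w,y,\theta_{e_1},\dots,\theta_{e_H}),$$
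and the score is $u(r)\in[0,1]$. A *task* consists of $R$, $u$ and the law of $w$. It is arbitrary and may depend on $D$. The learner knows the task, the prior and the source law.

For example, $y$ can contain a chain of thought, and $w$ can select a difficulty level. Taking $y$ and $r$ to be tuples covers several rollouts per prompt.

**Learners and budgets.** In each round the learner chooses a policy and a channel $W$, using the source data, its own randomness and all earlier messages. An episode $\xi=(x,y,r)$ is generated on a fresh prompt, and the learner retains a message drawn from $W(\cdot\mid\xi)$. The round costs $\max\{1,\kappa(W)\}$, where
$$\kappa(W)=\sup_P\ \mathbb E_{\xi\sim P}\,\chi^2\big(W(\cdot\mid\xi)\,\big\|\,PW\big)$$
and $PW$ is the law of the message when $\xi\sim P$. At the end the learner outputs a policy. Let $\mathrm{Opt}(B)$ be the supremum of its expected score on a fresh prompt, over learners whose total cost is at most $B$ on every history. The expectation includes the world and the source data.

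This model has two main instances.

- *One bit per episode* (Feldman et al., 2017). A channel with $K$ outputs has $\kappa\le K-1$. With one-bit messages, the budget is the number of verifier calls.
- *Noisy gradient training* (Abbe and Sandon, 2020). Let the message be $g(\xi)+\mathcal N(0,\mathrm{Id})$ with $\|g\|\le1$, in any dimension. Convexity of $\chi^2$ gives $\kappa\le e^4-1$. This covers any optimizer, including Adam, that receives averages of $n$ clipped gradients with Gaussian noise of standard deviation $n^{-1/2}$ per coordinate. Its budget is at most $e^4$ times its number of episodes.

The lower bounds also hold for *statistical queries*. Here the learner names a policy and a statistic $\varphi(\xi)\in[-1,1]$, and receives its mean within tolerance $\tau$ at cost $\tau^{-2}$.

Limits are taken as $D\to\infty$ with $\mu$ fixed. Logarithms are natural. Squared Hellinger distance is $h^2(p,p')=\frac12\sum_r(\sqrt{p(r)}-\sqrt{p'(r)})^2$.

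## 4 The reward closure

### 4.1 What a budget can distinguish

Let $\mathcal P$ be a partition of $\mathcal O$. The *description* of a skill is $I_e=(Z_e,[\theta_e]_{\mathcal P})$, consisting of its source observation and the block containing its value.

For positions $S\subseteq[H]$, call $z\in\mathcal O^S$ a tuple of *hints*. Put independent copies of $(\theta_e,Z_e)$ in the other positions, and define the predicted feedback
$$R_{S,z}(r\mid w,y,I_{S^c})=\mathbb E\big[R(r\mid w,y,z,\theta_{S^c})\mid I_{S^c}\big].$$
The *signal* between two hint tuples is
$$\sigma_{\mathcal P}(S,z,z')=\mathbb E_{w,I_{S^c}}\max_y h^2(R_{S,z},R_{S,z'}).$$
A *probe* for values $a\ne b$ is a triple $(S,z,z')$ in which $z,z'$ differ in exactly one position, where they equal $a,b$. Set
$$\mathrm{cost}_{\mathcal P}(a,b)=\min_{\text{probes for }a,b}\frac{D^{|S|}}{\sigma_{\mathcal P}(S,z,z')}\in[D,\infty].$$
The numerator is roughly the waiting time for a prompt with prescribed skills in $S$. The inverse signal is roughly the number of such prompts needed to tell $a$ from $b$.

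**Definition (Reward closure).** Fix $Q\ge1$ and start with the one-block partition $\mathcal P$. Within each block, join $a$ and $b$ when $\mathrm{cost}_{\mathcal P}(a,b)>Q$. Replace $\mathcal P$ by the connected components, and repeat. The process stabilizes after at most $M-1$ changes, at a partition $\mathcal P_Q$. Using descriptions from $\mathcal P_Q$, put
$$V(Q)=\mathbb E\max_y\sum_r u(r)\,R_{\emptyset}(r\mid w,y,I_1,\dots,I_H).$$

Thus $V(Q)$ is the score of the Bayes predictor that knows the source data and the closure class of each skill. It is computed from a single prompt, without reference to a learner.

### 4.2 The optimal score

**Theorem 4.1 (The closure determines the optimal score; informal version of Theorem B.1).** *Fix $\varepsilon\in(0,1]$. Uniformly over source laws, tasks, and $H,\log Q\le D^{\varepsilon/20}$,*
$$\mathrm{Opt}(Q^{1-\varepsilon})-o(1)\ \le\ V(Q)\ \le\ \mathrm{Opt}(DQ^{1+\varepsilon})+o(1).$$
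*The second inequality is attained by a learner that retains one bit per episode.*

**Reading the theorem.** The two budgets differ by a factor $DQ^{2\varepsilon}$. The theorem therefore fixes the leading term of $\log B$ for superpolynomial budgets $B$. It also decides polynomial learnability. For $H\le D^{1/40}$, a limiting score $v$ is attainable with a polynomial budget if and only if $\liminf V(D^C)\ge v$ for some constant $C$.

**A two-source example.** Let each skill be three uniform bits, and let $H\ge2$. Half of the prompts ask for the first bit of skill $e_1$. The others ask for the parity of the second bits of all $H$ skills. Source A reveals the sum modulo two of each skill's first two bits. Source B reveals its third bit. Each source supplies one bit per skill, and both base models answer every prompt with a fair coin. Their pass@$k$ scores agree for every $k$.

A probe with $S=\{1\}$ separates values with different first bits at cost $2D$. Under source A, the resulting descriptions also determine the second bit, so $V(2D)=1$. Under source B, two values with the same first bit have zero signal unless all $H$ positions are hinted. Hence $V(Q)=3/4$ for $2D\le Q<D^H$.

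**Why the bounds meet.** For the lower bound, we reveal every closure class to the learner. The skills remain independent. Any statistic of an episode then splits into orthogonal contributions from sets of skills, and the stopping rule of the closure makes each contribution small.

For the upper bound, the learner guesses the values of a few skills and uses them as hints. The difficulty is that a signal may be far smaller than the $D^{-1/2}$ fluctuations of the realized world, which could cancel it. We choose each probe with a slightly reduced charge per hint. Any fluctuation large enough to cancel its signal would then yield a better probe.

## 5 Sequential computation

### 5.1 A spectral formula for every threshold

Let $\mathcal O$ be a set of maps on $q$ states that includes the identity. The context is a start state $s_0$ with a fixed law, and we discard states unreachable from its support. The skills are applied in order, and the correct answer is a fixed function of the final state. The reward is the correctness bit, flipped with a fixed probability $\nu<1/2$. The score is therefore $\nu+(1-2\nu)\times\text{accuracy}$.

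Write maps as row-stochastic $0/1$ matrices. Let $\mathcal M$ be the monoid they generate, and let $O$ be the $0/1$ matrix sending states to answers. Given $\mathcal P$, let $A=\mathbb E[\theta_e\mid I_e]$, with iid copies $A_1,A_2,\dots$. Using the Frobenius norm, define
$$s_n(a,b)=\sum_{v,v'\in\mathcal M}\mathbb E\Big[\|A_1\cdots A_n\,v(a-b)v'O\|^2+\|(a-b)v\,A_1\cdots A_n\,v'O\|^2\Big]$$
and $\lambda_{\mathcal P}(a,b)=\limsup_n s_n(a,b)^{1/n}$. Each $s_n$ is a fixed linear function of $\mathbb E[A\otimes A]^n$. So $\lambda_{\mathcal P}(a,b)$ is zero or the modulus of an eigenvalue of a $q^2\times q^2$ matrix.

**Theorem 5.1 (The staircase law; informal version of Theorem C.1).** *Fix the source law and $\nu>0$, and let $\log D\ll H\le D^{o(1)}$. Then $\mathrm{cost}_{\mathcal P}(a,b)^{1/H}\to1/\lambda_{\mathcal P}(a,b)$. Consequently $\mathrm{Opt}(e^{cH})$ is, up to $o(1)$, a step function of $c>0$ whose jumps lie among the numbers $\log(1/\lambda_{\mathcal P}(a,b))$.*

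**A four-state example.** Let the skills be uniform translations of $\mathbb F_2^2$, and let the answer be the final state. The source reveals one of the three nontrivial characters $\chi_1,\chi_2,\chi_3$ of each skill, with probabilities $0.8,0.1,0.1$. The matrices $A$ are diagonal in the character basis. Hence $\lambda_{\mathcal P}(a,b)$ is the largest probability, over characters separating $a$ from $b$, that the description determines that character.

Accuracy rises from $1/4$ to $1/2$ at budget $1.25^H$, when $\chi_1$ is learned. With only the base model's knowledge, the remaining bit would cost $10^H$. Once $\chi_1$ is known, either of the other characters determines the skill, so accuracy reaches one at $5^H$.

### 5.2 When the base model's accuracy sets the cost

Now let $\mathcal O$ be a *primitive* permutation group, meaning that it is transitive and preserves no nontrivial partition of the states. Examples are the symmetric group $S_q$ and the cyclic groups of prime order. The start state is uniform, the answer is the final state, and $\nu\in[0,1/2)$. The base model samples each next state from its posterior law. Write its probability of a correct final answer as $1/q+\Delta$.

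**Theorem 5.2 (The exact base-model barrier; informal version of Theorem D.1(a)).** *Fix any source law for which $\Delta=e^{-\Theta(H)}$, and let $\log D\ll H\le D^{o(1)}$. With budget $\Delta^{-(1-\varepsilon)}$, every learner has accuracy at most $1/q+o(1)$. With budget $\Delta^{-(1+\varepsilon)}$, accuracy $1-o(1)$ is attainable.*

In the *shuffle task*, skills are uniform in $S_q$. The source reveals each of the $qD$ transitions independently with probability $\rho\ge1/2$, which may depend on $D$. Put
$$\omega=\frac{q\rho-\rho^q}{q-1}.$$

**Theorem 5.3 (An exchange rate attained by policy gradient; informal version of Theorem D.1(b)).** *In the shuffle task with $H=D^{o(1)}$, we have $\Delta=(1-1/q)\omega^H$. With budget $\omega^{-(1-\varepsilon)H}$, accuracy is at most $1/q+\omega^{H/2}+o(1)$. One sampled off-policy gradient step on $\lceil DH(\log D)\,\omega^{-H}\rceil$ episodes, followed by greedy decoding, has accuracy $1-o(1)$.*

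**What rewards save.** Here $\log(1/\omega)=\Theta((1-\rho)^2)$. The base model alone is accurate exactly when $(1-\rho)^2H\to0$. A polynomial reward budget suffices exactly when $(1-\rho)^2H=O(\log D)$. Polynomial reward training thus extends the manageable horizon by a logarithmic factor and no more.

## 6 Discussion

**Information and computation.** In Section 5, $O(D/\eta^2)$ episodes with uniform answers estimate the scores of all $M^D$ candidate worlds within $\eta$, by Hoeffding's inequality. Exhaustive search then needs no source data. The source's contribution in these tasks is computational. This complements the examples of Yang and Li, where it supplies information that training rewards lack.

**Unknown task rules.** Suppose the verifier also depends on a rule drawn from a fixed finite list, independently of the skills and source data. Theorem 4.1 then holds with $V(Q)$ averaged over the rule. Reveal the rule for the lower bound, and include it among the guesses for the upper bound.

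**Scope.** The lower bound concerns the learners of Section 3. It excludes methods that store and jointly process whole episodes, such as Gaussian elimination on noiseless parities. We assume independent skills, a fixed value set, and the same prompt law in training and testing. The two families of Yang and Li have structured prompts and a distribution shift, so they are not special cases.

The general upper bound counts verifier calls. Its learner uses at most $M^3$ precomputed probes and thresholds, and evaluates two hinted predictions per response. This takes $O(H)$ matrix products per episode in Section 5, but can be expensive for an arbitrary verifier.

## 7 Conclusion

For tasks that combine independent skills, the reward closure determines what source data make learnable at each reward budget. In primitive group computations, it reduces to the base model's advantage over chance. In general it can differ sharply from any measure of initial accuracy, because source information may become useful only after rewards have taught something else.

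# Appendix

## A Reading map

| Question | Complete statement and proof |
|---|---|
| No learner exceeds the closure | Theorem B.1(a), Section B.1 |
| A one-bit learner attains it | Theorem B.1(b), Section B.2 |
| Finite-state thresholds | Theorem C.1 |
| Primitive groups and shuffles | Theorem D.1 |

We write $(D)_n=D(D-1)\cdots(D-n+1)$, and $P\varphi$ for the mean of $\varphi$ under $P$.

## B The optimal score

**Theorem B.1 (The closure determines the optimal score).** *Fix $\mu$ and $\varepsilon\in(0,1]$. The following hold for every source law, task and $Q\ge1$.*

*(a) With $\delta=16M^4H^2D^{-\varepsilon}$,*
$$\mathrm{Opt}(Q^{1-\varepsilon})\le V(Q)+2\delta^{1/3}.$$
*The same bound holds for statistical-query learners with this budget, for some valid oracle.*

*(b) If $D$ is large and $\max\{H,\log Q\}\le D^{\varepsilon/20}$, a learner that retains one bit per episode has expected score at least $V(Q)-o(1)$ after at most $DQ^{1+\varepsilon}$ episodes. The threshold on $D$ and the error term depend only on $\mu$ and $\varepsilon$.*

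### B.1 No learner exceeds the closure

Assume $\delta\le1$, since otherwise (a) is trivial. In this subsection, descriptions and signals refer to $\mathcal P_Q$. Write $z\approx z'$ if corresponding coordinates lie in the same block.

**Lemma B.2 (Signals left inside blocks).** *If $z\approx z'$ and $|S|=j\ge1$, then $\sigma(S,z,z')\le(jM)^2(D^j/Q)^{1-\varepsilon}$.*

*Proof.* By Minkowski's inequality, $\sqrt{\sigma(S,\cdot,\cdot)}$ is a pseudometric. Each block of $\mathcal P_Q$ is connected by pairs of cost greater than $Q$. So $z$ and $z'$ are joined by at most $jM$ probes, each with signal below $D^j/Q$. Since also $\sigma\le1$, we get $\sigma\le(jM)^2\min\{1,D^j/Q\}$. Finally, $\min\{1,t\}\le t^{1-\varepsilon}$. ∎

Let $\mathcal G=(I_e)_{e\in[D]}$. Given $\mathcal G$, the values $\theta_e$ are independent. Write $R_\theta(r\mid x,y)$ for the feedback law in world $\theta$, and put $\bar R=\mathbb E[R_\theta\mid\mathcal G]$. For a policy $\pi$, let $P^\pi_\theta$ and $P^\pi_0$ be the episode laws under $R_\theta$ and $\bar R$.

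**Lemma B.3 (Descriptions nearly determine every statistic).** *There is a function $\Lambda$ of $\mathcal G$ with $\mathbb E\Lambda\le\delta Q^{\varepsilon-1}$ such that, for every policy $\pi$ and every $\varphi\in L^2(P_0^\pi)$,*
$$\mathbb E\big[(P^\pi_\theta\varphi-P^\pi_0\varphi)^2\mid\mathcal G\big]\le\Lambda\operatorname{Var}_{P^\pi_0}(\varphi).$$

*Proof.* Condition on $\mathcal G$, and center $\varphi$ so that $P_0^\pi\varphi=0$. For each $(x,y,r)$, take the Hoeffding decomposition in $\theta$:
$$R_\theta=\bar R+\sum_{\emptyset\ne T\subseteq[D]}f_T(\theta_T).$$
The component $f_T$ vanishes unless every skill of $T$ occurs in $x$. Let $\mathbf 1_T$ indicate that event. Then $P^\pi_\theta\varphi=\sum_TX_T$, where the terms $X_T=\mathbb E_{x,y}[\mathbf 1_T\sum_r\varphi f_T]$ are orthogonal functions of $\theta$. By Cauchy–Schwarz,
$$X_T^2\le P_0^\pi[\varphi^2\mathbf 1_T]\cdot\mathbb E_{x,y}\Big[\mathbf 1_T\sum_r f_T^2/\bar R\Big].\tag{1}$$
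Terms with $\bar R=0$ vanish almost surely and are omitted.

Suppose $T$ occupies the positions $S$ of $x$, and let $p(z)$ be the posterior law of the values there. Then $\mathbb E[R_\theta\mid\theta_T]=R_{S,z}$ and $\bar R=\sum_zp(z)R_{S,z}$. For $z\ne z'$ we have $p(z)p(z')(R_{S,z}+R_{S,z'})\le\bar R$. Therefore
$$\mathbb E_\theta f_T^2\le\frac12\sum_{z,z'}p(z)p(z')(R_{S,z}-R_{S,z'})^2\le\bar R\sum_{z\approx z'}\big(\sqrt{R_{S,z}}-\sqrt{R_{S,z'}}\big)^2,$$
with sums over ordered pairs. Define
$$k_S(I_{S^c})=2\sum_{z\approx z'}\mathbb E_w\max_yh^2(R_{S,z},R_{S,z'}).$$
Let $U_S$ be the average of $k_S$ over all tuples of $H-|S|$ distinct skills. It depends on neither $T$ nor $\pi$.

If $|T|=j$, there are $j!$ placements of $T$ in each $S$ of size $j$. The $\theta$-mean of the second factor in (1) is therefore at most
$$j!\,\frac{(D)_{H-j}}{(D)_H}\sum_{|S|=j}U_S\le j!\,(2/D)^j\sum_{|S|=j}U_S.$$
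Also $\sum_{|T|=j}\mathbf 1_T\le H^j/j!$. Summing (1) proves the stated inequality with
$$\Lambda=\sum_{j=1}^H(2H/D)^j\sum_{|S|=j}U_S.$$

By Lemma B.2,
$$\mathbb EU_S\le2M^{2j}(jM)^2(D^j/Q)^{1-\varepsilon}\le(4M^4)^j(D^j/Q)^{1-\varepsilon}.$$
There are at most $H^j$ sets of size $j$. Thus $\mathbb E\Lambda\le Q^{\varepsilon-1}\sum_{j\ge1}(\delta/2)^j\le\delta Q^{\varepsilon-1}$. ∎

**Proof of Theorem B.1(a).** Condition on $\mathcal G$ and on the learner's random seed.

First consider one round with policy $\pi$ and channel $W$. Let $\varphi_m(\xi)$ be the density of $W(\cdot\mid\xi)$ with respect to $P_0^\pi W$, evaluated at $m$. The density of $P_\theta^\pi W$ is $P_\theta^\pi\varphi_m$, and $P_0^\pi\varphi_m=1$. Applying Lemma B.3 to $\varphi_m$ and integrating over $m$ gives
$$\mathbb E_\theta\,\chi^2(P_\theta^\pi W\,\|\,P_0^\pi W)\le\Lambda\,\kappa(W).$$

Let $\mathbf P_\theta$ and $\mathbf P_0$ be the laws of the whole transcript under $R_\theta$ and $\bar R$. Let $c_t$ be the above divergence in round $t$, a function of $\theta$ and the earlier messages. Under $\mathbf P_0$ the transcript is independent of $\theta$, so
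$$\mathbb E_\theta\,\mathbf P_0\sum_tc_t\le\Lambda Q^{1-\varepsilon}.\tag{2}$$

Put $\eta=\delta^{2/3}$. Define $\mathbf P'_\theta$ by using $R_\theta$ in round $t$ if $c_1+\dots+c_t\le\eta$, and $\bar R$ otherwise. Put $c'_t=c_t$ in rounds of the first kind and $c'_t=0$ in the others. If $\mathcal L_t$ is the likelihood ratio against $\mathbf P_0$, then $\mathcal L_t^2\exp(-\sum_{i\le t}c_i')$ is a $\mathbf P_0$-supermartingale. Hence $\chi^2(\mathbf P'_\theta\|\mathbf P_0)\le e^\eta-1$, and the total variation distance between these two laws is at most $\sqrt\eta$.

The laws $\mathbf P_\theta$ and $\mathbf P'_\theta$ agree on $\{\sum_tc_t\le\eta\}$. Consequently
$$\mathrm{TV}(\mathbf P_\theta,\mathbf P_0)=\sup_E\big[\mathbf P_0(E)-\mathbf P_\theta(E)\big]\le\mathbf P_0\Big(\sum_tc_t>\eta\Big)+\sqrt\eta.$$
By (2) and Markov's inequality, the overall mean of this distance is at most $\delta/\eta+\sqrt\eta=2\delta^{1/3}$.

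Under $\mathbf P_0$, the output policy is independent of $\theta$ given $\mathcal G$. Its expected score is then at most $\mathbb E\max_y\sum_ru(r)\bar R(r\mid x,y)=V(Q)$. This proves the first claim.

For statistical queries, let the oracle return $P_0^\pi\varphi$ whenever that answer is valid. Along the run in which all answers have this form, the queries are independent of $\theta$ given $\mathcal G$. By Lemma B.3 and Chebyshev's inequality, some answer on this run is invalid with probability at most $Q^{1-\varepsilon}\mathbb E\Lambda\le\delta$. The same conclusion follows. ∎

### B.2 A one-bit learner attains the closure

If $Q<D$, the closure has one block and $V(Q)$ is attained without episodes. Assume $Q\ge D$, and put $\gamma=\varepsilon/4$ and $\ell=\log(2Q)$. The first lemma is a form of the inequality of Pensia, Jog and Loh, and the second is a form of Hoeffding's variance bound. We include the short proofs.

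**Lemma B.4 (One bit preserves the signal).** *If $h^2(P,P')=\sigma>0$, some likelihood-ratio threshold event $\mathcal E$ satisfies*
$$\big(\sqrt{P(\mathcal E)}-\sqrt{P'(\mathcal E)}\big)^2\ge\frac{\sigma}{3\log(2/\sigma)}.$$

*Proof.* After exchanging the laws if necessary, $X=(1-\sqrt{P'/P})_+$ satisfies $PX^2\ge\sigma$. Set $X=0$ where $P=0$. For $\mathcal E_s=\{X\ge s\}$ with $0<s\le1$, we have $P'(\mathcal E_s)\le(1-s)^2P(\mathcal E_s)$. So the left side of the claim is at least $s^2P(\mathcal E_s)$. Let $m$ be the supremum of this quantity over $s$. Splitting the integral at $\sqrt{\sigma/2}$ gives
$$\sigma\le\int_0^12sP(\mathcal E_s)\,ds\le\sigma/2+m\log(2/\sigma).$$
Thus $m\ge\sigma/(2\log(2/\sigma))$, and some threshold attains the claim. ∎

**Lemma B.5 (Averages over a finite pool).** *Let $(t_e)_{e\in F}$ be iid, with $|F|\ge D/2\ge H$. Let $\hat f$ average a bounded function $f$ of $n\le H$ arguments over all tuples of distinct indices in $F$. Then*
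$$\operatorname{Var}\hat f\le\sum_{j=1}^n(2H^2/D)^j\max_{T\subseteq[n],\,|T|=j}\mathbb E\big(\mathbb E[f\mid t_T]\big)^2.$$

*Proof.* The variance is the mean covariance of $f$ on two independent random tuples. Disjoint tuples contribute zero. If they share exactly $j$ indices, conditioning on those indices and applying Cauchy–Schwarz bounds the covariance by the displayed maximum. The probability of this overlap is at most $\binom nj(n/|F|)^j\le(2H^2/D)^j$. ∎

**Lemma B.6 (A test that survives the realized world).** *Suppose $\mathrm{cost}_{\mathcal P}(a,b)\le Q$ and $4H^2\le D^\gamma$. There are a probe $(S,z,z')$ for $a,b$ with $D^{|S|}\le Q^2$, a response rule $y(w,I_{S^c})$, and an event $\mathcal E$ in $(w,I_{S^c},r)$ with the following property.*

*Fix $F\subseteq[D]$ with $|F|\ge D/2$. Given $(\theta_e,Z_e)_{e\in F}$, let $\hat\alpha$ be the probability of $\mathcal E$ under this rule, when $S$ carries the values $z$ and the other positions carry uniformly random distinct skills from $F$. Define $\hat\beta$ using $z'$. Except with probability $200\ell H^2D^{-\gamma}$,*
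$$\frac{(\hat\alpha-\hat\beta)^2}{\hat\alpha+\hat\beta}\ge\frac{D^{|S|}}{12\ell D^\gamma Q^{1+2\gamma}}.\tag{3}$$

*Proof.* Choose the probe for $a,b$ that maximizes $\sigma_{\mathcal P}(S,z,z')D^{-(1-\gamma)|S|}$, and call its signal $\sigma$. The maximum is at least $1/Q$, and $\sigma\le1$. Hence
$$\sigma\ge1/Q,\qquad D^{|S|}\le Q^2,\qquad \sigma\ge D^{|S|}Q^{-1-2\gamma}.\tag{4}$$

Use the response that attains the maximum in the definition of $\sigma$. With iid skills outside $S$, the two laws of $(w,I_{S^c},r)$ have squared Hellinger distance $\sigma$. Take $\mathcal E$ from Lemma B.4, and let $\alpha,\beta$ be its two probabilities. Then
$$(\alpha-\beta)^2\ge(\sqrt\alpha-\sqrt\beta)^2(\alpha+\beta)\ge\frac{\sigma(\alpha+\beta)}{3\ell}.\tag{5}$$

Fix $j$ further positions $T\subseteq S^c$, and condition on $t=(\theta_i,Z_i)_{i\in T}$. Let $\alpha_t,\beta_t$ be the conditional probabilities of $\mathcal E$. They are the probabilities of one event, under one response rule, for the probe with hints $(z,\theta_T)$ and $(z',\theta_T)$. Data processing and the maximality of our probe give
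$$(\sqrt{\alpha_t}-\sqrt{\beta_t})^2\le2\sigma_{\mathcal P}\big(S\cup T,(z,\theta_T),(z',\theta_T)\big)\le2D^{(1-\gamma)j}\sigma.$$
Multiply by $(\sqrt{\alpha_t}+\sqrt{\beta_t})^2\le2(\alpha_t+\beta_t)$, average over $t$, and use (5):
$$\mathbb E(\alpha_t-\beta_t)^2\le4D^{(1-\gamma)j}\sigma(\alpha+\beta)\le12\ell D^{(1-\gamma)j}(\alpha-\beta)^2.$$
Lemma B.5 now yields
$$\operatorname{Var}(\hat\alpha-\hat\beta)\le12\ell(\alpha-\beta)^2\sum_{j\ge1}(2H^2D^{-\gamma})^j\le48\ell H^2D^{-\gamma}(\alpha-\beta)^2.$$

The means of $\hat\alpha,\hat\beta$ are $\alpha,\beta$. By Chebyshev's inequality, $|\hat\alpha-\hat\beta|\ge|\alpha-\beta|/2$ except with probability $192\ell H^2D^{-\gamma}$. By Markov's inequality, $\hat\alpha+\hat\beta\le D^\gamma(\alpha+\beta)$ except with probability $D^{-\gamma}$. These bounds, (4) and (5) give (3). ∎

**Proof of Theorem B.1(b).**

*Anchors.* Put $k=\min\{H,\lceil2\log Q/\log D\rceil\}$ and $L=\lceil k\sqrt{\log D}\rceil$. Call the first $L$ skills *anchors*. By Chebyshev's inequality, every value occurs at least $k$ times among them with probability $1-o(1)$.

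The learner runs the procedure below for every assignment of anchor values that has this property. There are at most $M^L=Q^{o(1)}$ such guesses. We first analyze the correct guess.

Divide the other skills into $4H$ groups whose sizes differ by at most one. For a nonanchor $e$, let $F$ consist of the nonanchors outside its group. For large $D$, we have $|F|-H\ge D(1-1/(2H))$. Only $4H$ different pools $F$ occur.

*One comparison.* Suppose the learner knows every description for the current partition $\mathcal P$. Let $a,b$ lie in the current block of $\theta_e$ but in different blocks of the next partition. They are not joined, so their cost is at most $Q$. Take the test of Lemma B.6, which has $|S|\le k$.

Choose distinct anchors for the common hints of $z$ and $z'$. Choose two more anchors $e_a,e_b$ with values $a,b$. At most $k$ anchors of any value are needed. For each $e'\in\{e,e_a,e_b\}$, run
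$$n=\lceil1680\,\ell D^\gamma Q^{1+2\gamma}\log D\rceil$$
episodes. A prompt *matches* if it has the chosen anchors in the common hint positions, $e'$ in the remaining position of $S$, and skills from $F$ elsewhere. On a match, follow the response rule and retain the indicator of $\mathcal E$. Otherwise respond arbitrarily and retain zero.

In all three experiments the matching probability is
$$p_0=\frac{(|F|)_{H-|S|}}{(D)_H}\ge\tfrac12D^{-|S|}.$$
The bits for $e_a$ and $e_b$ have means $p_0\hat\alpha$ and $p_0\hat\beta$. If $\theta_e\in\{a,b\}$, the bit for $e$ has exactly the corresponding mean. Declare $a$ the winner if the observed frequency for $e$ is closer to that for $e_a$, and declare $b$ the winner otherwise.

Put $\Gamma=p_0|\hat\alpha-\hat\beta|$ and $p=p_0(\hat\alpha+\hat\beta)\ge\Gamma$. Suppose $\theta_e\in\{a,b\}$ and (3) holds. By Bernstein's inequality, each frequency misses its mean by $\Gamma/4$ or more with probability at most
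$$2\exp\big(-n\Gamma^2/(35p)\big)\le2D^{-2}.$$
If none of the three does, the true value wins.

*One refinement.* Run all these comparisons for $e$. Assign $e$ to the new block of any value in its current block that loses none, choosing arbitrarily if there is no such value. When the comparisons involving $\theta_e$ are correct, $\theta_e$ is undefeated and defeats every candidate outside its new block. The assignment is then correct. Do this for every nonanchor and repeat until $\mathcal P_Q$ is reached.

There are at most $M^3$ tests over all stages. Inequality (3) holds for all of them and all $4H$ pools, except with probability $O(\ell H^3D^{-\gamma})=O(D^{-\gamma/5})$. A union bound over at most $3DM^3$ frequencies controls the sampling errors. By induction, the correct guess recovers all final descriptions with probability $1-o(1)$. The policy that maximizes predicted score from these descriptions has expected score at least $V(Q)-o(1)$.

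*Selection and budget.* Each guess produces one policy. Evaluate each on $D$ fresh episodes, retaining a Bernoulli$(u(r))$ bit, and output the empirically best policy. By Hoeffding's inequality, all estimates are within $D^{-1/4}$ except with probability $2M^Le^{-2\sqrt D}=o(1)$. Selection therefore loses $o(1)$.

Since $D^\gamma\le Q^\gamma$, the number of episodes is at most
$$M^L(3DM^3n+D)\le DQ^{1+3\gamma+o(1)}\le DQ^{1+\varepsilon}.\qquad∎$$

## C Finite-state thresholds

**Theorem C.1 (The staircase law).** *In the setting of Section 5.1, fix the source law and $\nu\in(0,1/2)$. Let $H=D^{o(1)}$ and $H/\log D\to\infty$. Then*
$$\mathrm{cost}_{\mathcal P}(a,b)^{1/H}\to1/\lambda_{\mathcal P}(a,b)\in[1,\infty]$$
*for all $\mathcal P$ and $a\ne b$. If $c>0$ differs from every $\log(1/\lambda_{\mathcal P}(a,b))$, then $\mathrm{Opt}(e^{cH})=V(e^{cH})+o(1)$. For large $D$, this closure is obtained by joining $a,b$ exactly when $\lambda_{\mathcal P}(a,b)<e^{-c}$.*

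Fix $\mathcal P,a,b$, and abbreviate $\lambda=\lambda_{\mathcal P}(a,b)\le1$. Constants below do not depend on $D$ or $H$. The predicted answer law is row $s_0$ of a product ending in $O$, with a hint matrix in each hinted position and a copy of $A$ in each other position.

**Lemma C.2 (Boundedly many hints suffice).** *If $\lambda>0$, then $\mathrm{cost}_{\mathcal P}(a,b)\le D^{O(1)}\lambda^{-H}$.*

*Proof.* By Cayley–Hamilton, $s_n$ satisfies a linear recurrence of order at most $q^2$. Let $\zeta$ be a root of largest modulus of its minimal polynomial, so $|\zeta|\ge\lambda$. Dividing that polynomial by the corresponding linear factor gives a fixed linear combination of $s_n,\dots,s_{n+q^2-1}$ equal to a nonzero multiple of $\zeta^n$. Hence $\max_{0\le i<q^2}s_{n+i}=\Omega(\lambda^n)$.

Every element of $\mathcal M$ is a product of at most $C_0=|\mathcal M|$ values. Choose $n$ between $H-3C_0-q^2$ and $H-3C_0-1$ with $s_n=\Omega(\lambda^H)$. Some entry $(s,y)$ of one matrix in the definition of $s_n$ has second moment $\Omega(\lambda^H)$.

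Use the first hints to lead a start state of positive probability to $s$. Then reproduce that matrix, spelling $v$ and $v'$ with hints, placing $a$ or $b$ in the position of $a-b$, and leaving $n$ positions unhinted. Pad with identity hints to length $H$. This probe has $O(1)$ hints. Bernoulli laws satisfy $h^2(p,p')\ge(p-p')^2/2$, so its signal is $\Omega(\lambda^H)$. ∎

**Lemma C.3 (More hints do not improve the exponent).** *For every fixed $\lambda'>\lambda$ and large $D$, $\mathrm{cost}_{\mathcal P}(a,b)\ge\lambda'^{-H}$.*

*Proof.* Let $N$ be spanned by the columns of all $v(a-b)v'O$. It is invariant under left multiplication by $\mathcal M$, and hence by $A$. Choosing a basis among these columns gives
$$\mathbb E\|A_1\cdots A_nf\|^2\le C\lambda'^n\|f\|^2\qquad(f\in N,\ n\ge0).\tag{6}$$

Let $N'$ be spanned by the rows of all $(a-b)v$, with the seminorm $|g|^2=\sum_{v'}\|gv'O\|^2$. Both $N'$ and the null space of this seminorm are invariant under right multiplication by $\mathcal M$. The same basis argument on their quotient gives
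$$\mathbb E|gA_1\cdots A_n|^2\le C\lambda'^n|g|^2\qquad(g\in N',\ n\ge0).\tag{7}$$
Multiplication by one hint increases either norm by at most a constant factor.

For a probe with $j$ hints, the two predicted answer laws differ by a row of $X(a-b)X'O$. Here $X$ and $X'$ are the independent products before and after the changed position. Apply (7) successively to the unhinted runs of $X'$, from left to right. The columns of $(a-b)X'O$ lie in $N$, since $X'$ is a convex combination of elements of $\mathcal M$. Condition on $X'$ and apply (6) to the runs of $X$, from right to left. This gives
$$\mathbb E\|X(a-b)X'O\|^2\le C_1^j\lambda'^{H-j}.$$

Reward probabilities lie in $[\nu,1-\nu]$, where $h^2(p,p')\le(p-p')^2/(4\nu)$. The probe therefore costs at least $4\nu(D\lambda'/C_1)^j\lambda'^{-H}$. For large $D$, this is at least $\lambda'^{-H}$ for every $j\ge1$. ∎

**Proof of Theorem C.1.** The two lemmas give the limit, because $\log D=o(H)$. Choose $\varepsilon>0$ so that $[c/(1+2\varepsilon),\,c/(1-\varepsilon)]$ contains none of the finitely many numbers $\log(1/\lambda_{\mathcal P}(a,b))$. For large $D$, the closures at $Q_-=e^{cH/(1+2\varepsilon)}$, at $e^{cH}$ and at $Q_+=e^{cH/(1-\varepsilon)}$ all follow the stated joining rule. Since $DQ_-^{1+\varepsilon}\le e^{cH}=Q_+^{1-\varepsilon}$, Theorem B.1 gives both bounds. ∎

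## D Primitive groups and shuffles

Use the setting of Section 5.2 and the one-block partition, so that $A=\mathbb E[\theta_e\mid Z_e]$. Let $\Pi$ have all entries $1/q$, and put
$$d_n=\mathbb E\|A_1\cdots A_n-\Pi\|^2.$$
The matrices $A_i$ are doubly stochastic, and such matrices satisfy $XX'-\Pi=(X-\Pi)(X'-\Pi)$. Hence $d_n$ is submultiplicative. The limit $\lambda=\lim d_n^{1/n}$ exists, and $d_n\ge\lambda^n$.

Given the source data and the prompt, the true final state and the base model's answer are independent draws from row $s_0$ of $A_1\cdots A_H$. They agree with probability $\mathbb E\|A_1\cdots A_H\|^2/q$. Thus $\Delta=d_H/q$.

**Theorem D.1 (The exact base-model barrier).** *Fix $\varepsilon\in(0,1)$, and let $H=D^{o(1)}$.*

*(a) Fix a source law with $0<\lambda<1$, and let $H/\log D\to\infty$. The optimal accuracy is at most $1/q+o(1)$ with budget $\Delta^{-(1-\varepsilon)}$, and is $1-o(1)$ with budget $\Delta^{-(1+\varepsilon)}$.*

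*(b) In the shuffle task, $\Delta=(1-1/q)\omega^H$. With budget $\omega^{-(1-\varepsilon)H}$, accuracy is at most $1/q+\omega^{H/2}+o(1)$. The update (8) below has accuracy $1-o(1)$.*

*Both impossibility statements remain true if the feedback also reveals the correct final state.*

**Lemma D.2 (Signals in a primitive group).** *Suppose the $j$ hints of a probe leave unhinted runs of lengths $n_0,\dots,n_j\ge0$. Its signal is at most $2\prod_id_{n_i}$, even if the feedback reveals the final state. If $H\ge2$, every pair $a\ne b$ has a probe with two hints and signal $\Omega(d_{H-2})$.*

*Proof.* A hinted product minus $\Pi$ is a product of permutation matrices and the independent matrices (run product $-\,\Pi$). Its mean squared norm is at most $\prod_id_{n_i}$. Let $p_*$ be the uniform law on states. Any two final-state laws satisfy
$$h^2(p,p')\le2h^2(p,p_*)+2h^2(p',p_*)\le q\big(\|p-p_*\|^2+\|p'-p_*\|^2\big).$$
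For a fixed response, feedback is a randomized function of the final state. Data processing and averaging over $s_0$ prove the first claim.

Some column of $a-b$ is the difference of the indicator vectors of two distinct states. The orbit of this pair is the edge set of an invariant graph, which is connected by primitivity. The columns of the matrices $v(a-b)$ therefore span $\mathbf 1^\perp$. The rows of $A_1\cdots A_{H-2}-\Pi$ lie in this space, and $\Pi v(a-b)=0$. Thus some $v$ satisfies
$$\mathbb E\|A_1\cdots A_{H-2}\,v(a-b)\|^2=\Omega(d_{H-2}).$$
Place the hints $(v,a)$ and $(v,b)$ in the last two positions, and use $h^2(p,p')\ge(p-p')^2/2$. ∎

**The gradient step.** In the shuffle task, draw $B=\lceil DH(\log D)\omega^{-H}\rceil$ episodes with uniform answers $y$. Compute
$$g(e,s,s')=\sum_{\text{episodes with }e_1=e,\ s_0=s}r\,\big[(A_{e_2}\cdots A_{e_H})_{s',y}-1/q\big].\tag{8}$$
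Consider a policy $\pi$ whose first transition is a softmax with logits indexed by $(e,s,s')$, and whose later transitions follow the base model. Then $g$ is the gradient of the importance-weighted reward $\sum q\,r\,\pi(y\mid x)$ at zero logits. Take one positive step and use the resulting table greedily at every position. This sets $\hat\theta_e(s)=\arg\max_{s'}g(e,s,s')$.

**Lemma D.3 (Shuffle moments and recovery).** *In the shuffle task, $\omega\ge1/2$ and $d_n=(q-1)\omega^n$. For each skill,*
$$\Pr(\hat\theta_e\ne\theta_e)=O\Big(\frac1{H\log D}+\frac{H^2}D\Big).$$

*Proof.* The function $\omega$ increases with $\rho$ and is at least $1/2$ at $\rho=1/2$. If $J$ transitions are revealed, $A$ has $J$ unit entries and a uniform block on the remaining rows and columns. Thus $\|A-\Pi\|^2=\min\{J,q-1\}$, whose mean is $q\rho-\rho^q$. The law of $A$ is invariant under row permutations, so
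$$\mathbb E(A-\Pi)(A-\Pi)^\top=\omega(\mathrm{Id}-\Pi).\tag{9}$$
Iterating (9) and taking the trace gives $d_n$.

Fix $e,s,s'$, condition on $\theta_e$, and put $t=\theta_e(s)$. Write $X=A_{e_2}\cdots A_{e_H}-\Pi$ and $\Theta=\theta_{e_2}\cdots\theta_{e_H}$. The rows of $X$ sum to zero. Given the world and source data, one episode's contribution to (8) therefore has mean
$$\frac{1-2\nu}{Dq^2}\,\hat f,$$
where $\hat f$ averages $f=(X\Theta^\top)_{s',t}$ over distinct tuples from $[D]\setminus\{e\}$.

The matrix $X\Theta^\top$ is obtained from $\mathrm{Id}-\Pi$ by applying one map $Y\mapsto(A-\Pi)Y\theta^\top$ per skill. Each map preserves $Y\Pi=0$ and does not increase the operator norm. Its mean is $Y\mapsto\mathbb E(A-\Pi)Y(A-\Pi)^\top$. By (9) and Cauchy–Schwarz, the mean map multiplies the operator norm by at most $\omega$. Consequently
$$\mathbb Ef=\omega^{H-1}\big(\mathbf 1\{s'=t\}-1/q\big),$$
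and the conditional mean of $f$ given $j$ of the skills has magnitude at most $\omega^{H-1-j}$. Lemma B.5 gives $\operatorname{Var}\hat f=O(\omega^{2H}H^2/D)$.

By (9), one episode's contribution has second moment at most $\omega^{H-1}/(Dq^2)$. The law of total variance gives
$$\operatorname{Var}g(e,s,s')=O\Big(\frac{B\omega^H}D+\frac{B^2\omega^{2H}}{D^2}\cdot\frac{H^2}D\Big).$$
The mean at $s'=t$ exceeds every other mean by $(1-2\nu)B\omega^{H-1}/(Dq^2)$. Chebyshev's inequality and a union bound over $s,s'$ finish the proof. ∎

**Proof of Theorem D.1.** With the one-block partition, the Bayes accuracy is the expected largest entry in row $s_0$ of $A_1\cdots A_H$. By Jensen's inequality, it is at most $1/q+\sqrt\Delta$. With the discrete partition it is one.

For (a), we have $\Delta=\lambda^{(1+o(1))H}$, and $d_n\le C\lambda'^n$ for each fixed $\lambda'>\lambda$. By Lemma D.2, a probe with $j$ hints costs at least $D^j/(2C^{j+1}\lambda'^{H-j})$. For large $D$, every pair therefore satisfies
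$$\lambda'^{-H}\le\mathrm{cost}(a,b)\le O(D^2\lambda^{-H}).$$
Taking $\lambda'$ close to $\lambda$, the closure has one block at $Q=\Delta^{-(1-\varepsilon/2)}$. Theorem B.1(a) with parameter $\varepsilon/2$ gives the first assertion. At $Q=\Delta^{-(1+\varepsilon/4)}$ the closure is discrete. Theorem B.1(b) with parameter $\varepsilon/4$ gives the second.

For (b), Lemma D.3 gives the formula for $\Delta$. Together with Lemma D.2, it shows that a probe with $j$ hints costs at least
$$\frac{\omega^{-H}}{2(q-1)}\Big(\frac{D\omega}{q-1}\Big)^j>\omega^{-H}$$
for large $D$. The closure at $Q=\omega^{-H}$ has one block, and Theorem B.1(a) gives the accuracy bound. In both parts, the signal bound of Lemma D.2 also covers feedback that reveals the final state.

Finally, by Lemma D.3, a fresh prompt contains a skill with $\hat\theta_e\ne\theta_e$ with probability $O(1/\log D+H^3/D)=o(1)$. On every other prompt, the updated table produces the correct final state. ∎
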